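# Approximate Counting of Linear Extensions of Sparse DAGs in Nearly Quadratic Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Order-based samplers of Bayesian network structures are corrected to a modular prior by dividing the weight of each sampled directed acyclic graph (DAG) by its number of linear extensions. We present a randomized algorithm that approximates this number to within relative error $\varepsilon$ in $\tilde O(\varepsilon^{-2}n(n+m))$ expected operations on real numbers, for any DAG with $n$ nodes and $m$ arcs. For bounded indegree the bound is nearly quadratic in $n$, whereas the fastest published sampler gives a quartic bound through the standard reduction from counting to sampling. The nearly quadratic bound also holds for partial orders given as the intersection of a fixed number of linear orders. The algorithm fixes the coordinates of a random point of the order polytope in batches of doubling size. Larger batches need more samples, but the coordinates already fixed make each sample cheaper in the same proportion. The resulting estimate of the reciprocal count is nearly unbiased. Consequently, for maximum indegree $k$, bias correction takes $\tilde O(kn^2)$ expected time per DAG, with polylogarithmic dependence on the tolerated residual bias.

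**Keywords:** annealed importance sampling, approximate counting, directed acyclic graph, linear extension, order polytope

## 1. Introduction

Bayesian structure learning in Bayesian networks calls for averages over a posterior distribution of DAGs. Friedman and Koller (2003) found that Markov chains mix much better on orderings of the nodes than on the DAGs themselves, and Niinimäki et al. (2016) obtained further gains with partial orders. Both methods overrepresent each DAG $A$ by a factor equal to its number of linear extensions, $\ell(A)$. Niinimäki et al. remove this bias by giving each sampled DAG the weight $1/\ell(A)$. They compute the weight in exponential time, which is feasible up to about 40 nodes. For bounded indegree and small buckets, this is the only per-sample computation of their method that is not polynomial. They also report that sparse DAGs are the hardest for their algorithm, and they expect that a better algorithm would benefit from sparsity.

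There are two lines of work on computing $\ell(A)$. The first aims at the exact value. The problem is #P-complete (Brightwell and Winkler, 1991), even for maximum indegree two and for partial orders of dimension two (Dittmer and Pak, 2020). The exponential algorithms have been improved both for sparse inputs (Kangas et al., 2016) and in the worst case (Oka, 2026).

The second line aims at a randomized approximation. Polynomial time follows from volume estimation (Dyer et al., 1991), but the faster schemes sample linear extensions directly. The standard reduction uses $\tilde O(\varepsilon^{-2}n^2)$ samples, where $\tilde O$ hides polylogarithmic factors. A sample can be drawn in $\tilde O(n^3)$ time (Bubley and Dyer, 1999; Huber, 2006), which gives $\tilde O(\varepsilon^{-2}n^5)$ time in total; see also Banks et al. (2018) and the empirical study of Talvitie et al. (2018). Recently, Wang (2026) proved that the random-to-random chain of Ayyer et al. (2017) yields a sample in $\tilde O(n^2)$ time. This lowers the total to $\tilde O(\varepsilon^{-2}n^4)$. Even an annealing reduction with only $\tilde O(\varepsilon^{-2}n)$ samples, of the kind known for other problems (Štefankovič et al., 2009), would need cubic time at this price per sample.

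This state of affairs raises three questions:

1. *Counting at the price of a sample.* Must the cost of counting exceed the quadratic cost of one sample by a polynomial factor?

2. *Sparsity.* Can an approximation scheme profit from the small indegree of the DAGs that arise in structure learning?

3. *Errors that average out.* Can the weights be estimated coarsely, yet with so little bias that the errors cancel over the sampled DAGs?

We answer the first two questions by giving an approximation scheme that runs in $\tilde O(\varepsilon^{-2}n(n+m))$ expected time (Corollary 8). As usual for geometric random walks, we charge unit cost for an operation on real numbers. When $m=O(n)$ and $\varepsilon$ is a constant, the bound matches Wang's bound for a single sample up to logarithmic factors. The same is true for some dense inputs, including partial orders of fixed dimension given by their defining linear orders (Corollary 11). For an arbitrary dense DAG our bound is cubic.

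The idea is as follows. We draw one random point of the order polytope and *pin* its coordinates in random batches of doubling size. The volume of the polytope is then a product of one ratio per batch. Estimating the ratio for a batch of $b$ nodes takes about $b$ samples. But when that batch is reached, about $b$ nodes are already pinned. The moves of our sampler travel along directed paths and stop at the first pinned node, so a sample now costs only about $n(n+m)/b$. Every batch therefore costs about the same. The difficulty is that the paths depend on the state of the sampler, which in turn depends on the pins. We design the annealing so that, averaged over the random point, every state of every chain is uniform on the original polytope and independent of which nodes are pinned.

For the third question, we show that our estimate of $1/\ell(A)$ is nearly unbiased and has a bounded second moment (Theorem 7). The running time depends only polylogarithmically on the bias. A constant $\varepsilon$ thus suffices in structure learning, however many DAGs are averaged (Corollary 12).

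Several ingredients come from earlier work. The mixing argument in Section 3 is Wang's (2026), which we extend to polytopes with pinned nodes. The product estimator is that of annealed importance sampling (Neal, 2001). Chib (1995) estimates a normalizing constant from successive conditional densities at one point. Grosse et al. (2015) use the parameter that generated the data as an exact posterior sample, and increasingly precise observations of a random point underlie stochastic localization (El Alaoui and Montanari, 2022). Our contribution is the tradeoff between the number of samples and their cost, together with an annealing path on which both can be bounded.

Section 2 introduces the notation and the tools. Section 3 describes the sampler and Section 4 the estimator. We state and prove the main results in Section 5 and apply them to Bayesian networks in Section 6. Section 7 discusses limitations and open problems.

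## 2. DAGs and Order Polytopes

### 2.1 DAGs and Access Costs

Let $N$ be a set of $n\ge2$ nodes. We identify a DAG on $N$ with its arc set $A$ and put $m=|A|$. If $uv\in A$, then $u$ is a *parent* of $v$ and $v$ is a *child* of $u$. A *linear extension* of $A$ is an ordering of $N$ in which every parent precedes its children.

We count arithmetic operations, comparisons, evaluations of $\exp$ and $\ln$, and uniform random draws at unit cost. Our algorithm maintains a real value $x_v$ for each node $v$ and uses the DAG through three operations:

- change the value of $v$;
- find the *lowest child* of $v$, that is, a child of smallest value;
- find the *highest parent* of $v$.

We say that $A$ has *access costs* $c_v\in[1,n]$ if it is given together with one linear extension and a data structure that performs these operations in $O(c_v)$ time. We write

$$C=\sum_{v\in N}c_v\,.$$

With adjacency lists we can take $c_v$ to be one plus the number of arcs incident to $v$. Then $C=n+2m$.

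### 2.2 Marked Order Polytopes

The *order polytope* of $A$ is

$$K=\{x\in[0,1]^N : x_u\le x_v\text{ for all }uv\in A\}\,.$$

It splits into one simplex of volume $1/n!$ per linear extension (Stanley, 1986). Hence $\operatorname{vol}K=\ell(A)/n!$, and the sorted coordinates of a uniform point of $K$ are distributed as $n$ sorted independent uniform numbers in $[0,1]$.

We need a generalization (Ardila et al., 2011). In a *marked DAG*, some nodes are *fixed* at given real values, and the remaining nodes form a nonempty set $U$ of *free* nodes. Every free node is required to have a parent and a child. The *marked order polytope* $Q\subseteq\mathbb R^U$ consists of the assignments to the free nodes that satisfy $x_u\le x_v$ for every arc $uv$. It is bounded, and we assume that it has nonempty interior. We obtain $K$ by adding a fixed parent of value 0 and a fixed child of value 1 to all nodes of $A$.

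We only consider points of $Q$ whose free values differ from each other and from the fixed values. The other points form a null set.

### 2.3 Analytic Tools

For distributions $\mu$ and $\pi$, the relative entropy is $D(\mu\,\|\,\pi)=\mathbb E_\mu\ln(d\mu/d\pi)$. It does not increase under marginalization. By Pinsker's inequality, its square root bounds the total variation distance. We also use two classical results.

**Theorem 1 (Brascamp and Lieb, 1976)** *Suppose that the density of a random vector $\eta$ is the product of $\exp(-\alpha\|\eta\|^2/2)$ and a log-concave function, where $\alpha>0$. Then $\operatorname{Var}f(\eta)\le\alpha^{-1}\,\mathbb E\|\nabla f(\eta)\|^2$ for every function $f$ that is Lipschitz on the support.*

**Theorem 2 (Brenier, 1991; McCann, 1997)** *Let $\pi$ be uniform on a convex body $Q\subseteq\mathbb R^U$, and let $\mu$ have density $f$ with respect to $\pi$. There is a convex function $\psi:\mathbb R^U\to\mathbb R$, all of whose subgradients lie in $Q$, such that $\nabla\psi$ maps $\mu$ to $\pi$. Its Alexandrov Hessian exists almost everywhere, and $\det\nabla^2\psi=f$ holds $\mu$-almost everywhere.*

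The condition on the subgradients holds for the usual choice of $\psi$ as a supremum of affine functions with slopes in $Q$.

## 3. Sampling along Tracks

Throughout this section, $Q$ is a marked order polytope with free nodes $U$, and $\pi$ is the uniform distribution on $Q$.

### 3.1 Tracks

Let $x\in Q$ and $u\in U$. Starting from $u$, move repeatedly to the lowest child until a fixed node is reached. Likewise, move repeatedly from $u$ to the highest parent until a fixed node is reached. This gives a directed path $v_0,v_1,\ldots,v_{p+1}$ through $u$, in which only the two ends are fixed.

List the values on the path and delete $x_u$. Denote the remaining values by

$$a=w_0<w_1<\cdots<w_p=b\,.$$

For $t\in(w_{l-1},w_l)$, let $x(t)$ be obtained from $x$ by assigning

$$w_1,\ldots,w_{l-1},\ t,\ w_l,\ldots,w_{p-1}$$

to the nodes $v_1,\ldots,v_p$, and let $u(t)=v_l$. We call the set of pairs $(x(t),u(t))$ the *track* of $(x,u)$. As $t$ grows, one node rises until it meets its lowest child, and then that child continues the motion.

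**Lemma 3** *The tracks partition $Q\times U$, up to a null set. If $(x,u)$ is uniform on $Q\times U$, then conditionally on its track, $x_u$ is uniform on $(a,b)$.*

A *track move* draws $u$ uniformly from $U$, draws $t$ uniformly from $(a,b)$, and replaces $x$ by $x(t)$. By Lemma 3, it preserves $\pi$.

**Lemma 4** *If a track move takes a distribution $\mu$ to $\mu'$, and $D(\mu\,\|\,\pi)$ is finite, then*

$$D(\mu'\,\|\,\pi)\le\bigl(1-1/|U|\bigr)\,D(\mu\,\|\,\pi)\,.$$

For the polytope $K$, this contraction and its proof by optimal transport are due to Wang (2026). The appendix proves both lemmas for marked polytopes.

### 3.2 The Sampler

A single starting point has infinite relative entropy, so we first spread it out. The *cell* of $x$ consists of the points at which all the values, free and fixed, appear in the same order as at $x$. To sample from the cell, consider each interval between consecutive fixed values, replace the free values in it by fresh uniform numbers, and assign these in the old order. This amounts to sorting.

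The sampler has an integer parameter $q$.

**Algorithm** Sample$(Q,x)$

1. Replace $x$ by a uniform point of its cell.
2. Make $q|U|$ track moves and return the result.

**Lemma 5** *Let the marked DAG have $n'$ nodes in total. If $x$ is uniform on $Q$, then so is every state of* Sample$(Q,x)$*. Moreover, the total variation distance between $\pi$ and the law of the output given $x$ has expectation at most $(e^{-q}|U|\ln n')^{1/2}$. If all cells have equal volume, this bound holds for every $x$.*

**Proof** Both steps preserve $\pi$. Given $x$, the relative entropy after step 1 is $-\ln\pi(\text{cell of }x)$. A cell is determined by the ranks of the free nodes, so there are at most $(n')^{|U|}$ cells. The expected relative entropy is therefore at most $|U|\ln n'$, and with equal cells this holds for each $x$. By Lemma 4, step 2 multiplies the relative entropy by at most $e^{-q}$. Pinsker's and Jensen's inequalities complete the proof. ■

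## 4. Annealing toward a Random Point

Let $\varepsilon,\delta\in(0,1]$, and put

$$q=\Bigl\lceil c_0\ln\frac{2n}{\varepsilon\delta}\Bigr\rceil\,,\qquad J=\lceil\log_2C\rceil\,,$$

where $c_0$ is a sufficiently large absolute constant. As $C\le n^2$, we have $J=O(q)$.

### 4.1 Pinning

Give each node $v$ an independent exponential clock of rate $c_v$. Let $S_0=\emptyset$ and $S_J=N$. For $0<j<J$, let $S_j$ consist of the nodes whose clock rings by time $2^j/C$. We call $S_0\subseteq\cdots\subseteq S_J$ the *pinning sequence* and write $R_j=S_{j+1}\setminus S_j$.

Let $z$ be an interior point of $K$. For $S\subseteq N$, let $K_S=\{x\in K:x_S=z_S\}$, and let $V(S)$ be its volume in dimension $n-|S|$. Since $V(\emptyset)=\ell(A)/n!$ and $V(N)=1$, we have

$$\frac1{\ell(A)}=\frac1{n!}\prod_{j=0}^{J-1}\frac{V(S_{j+1})}{V(S_j)}\,.\tag{1}$$

*Phase* $j$ of the algorithm estimates the $j$th ratio. Within a phase we write $S$ and $R$ for $S_j$ and $R_j$. A phase with $R=\emptyset$ is skipped.

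### 4.2 The Intermediate Distributions

We pin the nodes of $R$ gradually and all at the same time. Let $\kappa$ be the probability density that is proportional to $(1-\eta^2)^q$ on $[-1,1]$ and vanishes elsewhere. This is the density of the median of $2q+1$ independent uniform numbers in $[-1,1]$, so it is easy to sample from. Draw $\xi_v\sim\kappa$ independently for each $v\in N$.

For $\beta>0$ and $x\in K_S$, define

$$\eta_v=\xi_v+\beta(x_v-z_v)\quad\text{for }v\in R\,,\qquad g_\beta(x)=\prod_{v\in R}\kappa(\eta_v)\,.$$

Let $G(\beta)$ be the integral of $g_\beta$ over $K_S$, and let $\pi_\beta$ have density $g_\beta/G(\beta)$. For small $\beta$ this distribution is nearly uniform on $K_S$. For large $\beta$ it keeps $x_R$ close to $z_R$.

We can sample from $\pi_\beta$ by track moves. Put $y_v=z_v-\xi_v/\beta$ for $v\in R$, so that $\eta_v=\beta(x_v-y_v)$. Take the marked DAG of $K$ and fix the nodes of $S$ at their values in $z$. For each $v\in R$, add two directed paths, each with $q$ new free inner nodes, which we call *dummies*:

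- one from a fixed node of value $y_v-1/\beta$ to $v$;
- one from $v$ to a fixed node of value $y_v+1/\beta$.

Denote the resulting polytope by $Q_\beta$. Integrating out the dummies of $v$ gives a factor proportional to $(1+\eta_v)^q(1-\eta_v)^q$ on $|\eta_v|\le1$. Thus a uniform point of $Q_\beta$, restricted to $N$, has distribution $\pi_\beta$.

Let $\bar z\in Q_\beta$ be obtained from $z$ by drawing the dummies uniformly from their feasible values. The next lemma is the reason for using the random offsets $\xi_v$.

**Lemma 6** *Let $z$ be uniform on $K$ and independent of $\xi$ and the clocks. Fix the pinning sequence, a phase, and $\beta$. Then, conditionally on $(z_S,y)$, the point $\bar z$ is uniform on $Q_\beta$. Furthermore, if a random point $x$ has conditional distribution $\pi_\beta$ given $(z_S,y)$, then $(x,\eta)$ has the same distribution as $(z,\xi_R)$.*

**Proof** The joint density of $(z,y)$ is proportional to $\prod_{v\in R}\kappa(\beta(z_v-y_v))$ for $z\in K$. Given $(z_S,y)$, the point $z$ thus has distribution $\pi_\beta$, which proves the first claim. It follows that $(x,y)$ and $(z,y)$ have the same distribution. Finally, $\eta=\beta(x_R-y)$ and $\xi_R=\beta(z_R-y)$. ■

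### 4.3 The Estimator

**Algorithm** Weight
Input: a DAG $A$ and numbers $\varepsilon,\delta\in(0,1]$.
Output: an estimate of $1/\ell(A)$.

1. Obtain $z$ by running Sample on $K$, starting in the simplex of the given linear extension.
2. Draw the pinning sequence and the offsets $\xi_v$.
3. In each phase $j$ with $R_j\ne\emptyset$, let $T_j=\lceil10^4\varepsilon^{-2}q^3J|R_j|\rceil$ and $\beta_i=\exp\bigl(q(2i/T_j-1)\bigr)$. For $i=0,\ldots,T_j-1$, using fresh random numbers:

   (a) form $\bar z\in Q_{\beta_i}$, run Sample$(Q_{\beta_i},\bar z)$, and let $x$ be the result restricted to $N$;

   (b) set $r_{ji}=g_{\beta_{i+1}}(x)/g_{\beta_i}(x)$.
4. Return

$$\frac1{n!}\,\prod_{v\in N}e^q\kappa(\xi_v)\,\prod_{j,i}r_{ji}\,.\tag{2}$$

We call the outcome of steps 1 and 2 the *setup*. Given the setup, the runs in step 3 are independent and can be carried out in parallel.

## 5. Accuracy and Running Time

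### 5.1 Problems and Results

We consider two problems. In *weight estimation* we want a nearly unbiased estimate of $1/\ell(A)$. In *approximate counting* we want an estimate of $\ell(A)$ with a small relative error.

**Theorem 7 (weight estimation)** *Let $A$ be a DAG on $n\ge2$ nodes whose access costs sum to $C$, and let $\varepsilon,\delta\in(0,1]$. Algorithm* Weight *runs in expected time*

$$O\Bigl(\varepsilon^{-2}\,nC\,\log^7\frac{2n}{\varepsilon\delta}\Bigr)\,.$$

*Its output is within total variation distance $\delta$ of a nonnegative random variable $W$ that satisfies*

$$\bigl|\mathbb E\bigl(\ell(A)W\bigr)-1\bigr|\le\delta\qquad\text{and}\qquad\mathbb E\bigl((\ell(A)W)^2\bigr)\le1+\varepsilon^2\,.$$

We prove the theorem in Sections 5.2 and 5.3.

**Corollary 8 (approximate counting)** *Under the same assumptions, we can approximate $\ell(A)$ to within relative error $\varepsilon$, with probability at least $1-\delta$, in expected time*

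$$O\bigl(\varepsilon^{-2}\,nC\,\log^7(2n/\varepsilon)\log(2/\delta)\bigr)\,.$$

*For every DAG with $m$ arcs given by adjacency lists, this holds with $C=n+2m$.*

**Proof** Apply Theorem 7 with the parameters $\varepsilon/6$ and $\varepsilon^2/100$. Then $\mathbb E(\ell(A)W-1)^2\le\varepsilon^2/36+\varepsilon^2/50<\varepsilon^2/20$. By Markov's inequality, the output has relative error above $\varepsilon/2$ with probability at most $1/5+1/100$. Return the reciprocal of the median of $O(\log(2/\delta))$ independent outputs. ■

### 5.2 Proof of Theorem 7: Accuracy

Call a quantity *negligible* if it is at most $(nq/\varepsilon)^{O(1)}e^{-\Omega(q)}$, with absolute implied constants. The number of runs in step 3 and the worst-case running time are both $(nq/\varepsilon)^{O(1)}$, so multiplying by either preserves negligibility. If $c_0$ is large enough, each of the finitely many negligible bounds below is less than $\varepsilon^2\delta/100$.

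We modify the experiment in three stages, each at a negligible cost in total variation.

First, all cells of $K$ have equal volume. By Lemma 5, we may replace $z$ by an exactly uniform point of $K$.

Second, by Lemma 6, each run in step 3 now starts from a uniform point of its polytope. By Lemma 5, the law of its output given the setup is at negligible expected distance from $\pi_{\beta_i}$. We may therefore replace the outputs by exact draws that are independent given the setup.

For the third stage, define the *core* of $\pi_\beta$ as the set where $|\eta_v|\le1/2$ for all $v\in R$. Call the setup *good* if

(i) $|\xi_v|\le1/2$ for all $v\in N$;

(ii) the numbers $0$, $1$, and $z_v$ for $v\in N$ differ pairwise by at least $e^{-q/2}$;

(iii) each distribution $\pi_{\beta_i}$ used in step 3 has mass at most $e^{-q/8}$ outside its core.

Hoeffding's inequality, applied to the median of $2q+1$ uniform numbers, gives $\Pr(|\xi_v|>1/2)\le2e^{-q/4}$. So (i) fails with negligible probability. Condition (ii) fails with probability at most $n(n+1)e^{-q/2}$, by the description of the sorted coordinates in Section 2.2. By Lemma 6, the expected mass outside a core is at most $2ne^{-q/4}$, for each pinning sequence. Markov's inequality and a union bound over the runs show that (iii) also fails with negligible probability.

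Let $\pi_\beta^\circ$ denote $\pi_\beta$ conditioned on its core. For a good setup, let $W$ be the value (2) computed from independent draws from the distributions $\pi^\circ_{\beta_i}$. Otherwise let $W=1/\ell(A)$. By the above, the actual output is within distance $\delta$ of $W$. It remains to bound the first two moments of $W$ for a fixed good setup.

We begin with the two ends of a phase.

**Lemma 9** *For a good setup, the following hold up to a negligible relative error:*

$$G(e^{-q})=V(S)\prod_{v\in R}\kappa(\xi_v)\,,\qquad G(e^q)=V(S\cup R)\,e^{-q|R|}\,.$$

**Proof** Let $\varphi=-\ln\kappa$. Then $\varphi'(\eta)=2q\eta/(1-\eta^2)$ and $\varphi''(\eta)=2q(1+\eta^2)/(1-\eta^2)^2$. Hence

$$|\varphi'|\le4q\quad\text{and}\quad 2q\le\varphi''\le17q\qquad\text{on }[-3/4,\,3/4]\,.\tag{3}$$

For $\beta=e^{-q}$ we have $|\eta_v-\xi_v|\le e^{-q}$ on all of $K_S$. By (i) and (3), $\ln g_\beta$ differs from $\sum_{v\in R}\ln\kappa(\xi_v)$ by at most $4qne^{-q}$. This proves the first claim.

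Let now $\beta=e^q$. For a vector $d$ supported on $R$, let $F(d)$ be the set of points of $K$ that agree with $z+d$ on $S\cup R$. Let $P(d)$ be its volume in the remaining coordinates, so that $P(0)=V(S\cup R)$. Then

$$G(\beta)=\int P(d)\prod_{v\in R}\kappa(\xi_v+\beta d_v)\,\mathrm d d\,.$$

The product integrates to $\beta^{-|R|}$ and vanishes unless $\|d\|_\infty\le2e^{-q}$. Consider such a vector $d$, and put $\theta=4e^{-q/2}$. By (ii), both points $z\pm d/\theta$ lie in $K$. Convexity of $K$ gives

$$F(d)\supseteq(1-\theta)F(0)+\theta\,(z+d/\theta)\,,\qquad F(0)\supseteq\frac{F(d)+\theta\,(z-d/\theta)}{1+\theta}\,.$$

Thus $(1-\theta)^n\le P(d)/P(0)\le(1+\theta)^n$, which proves the second claim. ■

Next we consider one annealing step.

**Lemma 10** *Let the setup be good, let $\beta$ be one of the values at which step 3 samples, and let $\beta'=(1+h)\beta$ with $0<qh|R|\le1/200$. Let $r=g_{\beta'}(x)/g_\beta(x)$, where $x\sim\pi_\beta^\circ$. Then*

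$$\Bigl|\frac{G(\beta')}{G(\beta)\,\mathbb E r}-1\Bigr|\le e^{-q/8}\qquad\text{and}\qquad\frac{\operatorname{Var}r}{(\mathbb E r)^2}\le250\,qh^2|R|\,.$$

**Proof** As a function of $\eta$, the ratio is

$$r=\prod_{v\in R}\frac{\kappa(\eta'_v)}{\kappa(\eta_v)}\,,\qquad\text{where }\eta'_v=\eta_v+h(\eta_v-\xi_v)\,.$$

Since $\eta_v$ lies between $\xi_v$ and $\eta_v'$, the support of $g_{\beta'}$ is contained in that of $g_\beta$. The mean of $r$ under $\pi_\beta$ is therefore exactly $G(\beta')/G(\beta)$.

If $|\eta_v|\le1/2$, then $|\eta_v'-\eta_v|\le h$, and by (3) the $v$th factor lies between $e^{-4qh}$ and $e^{4qh}$. If $|\eta_v|>1/2$, then $|\eta_v'|\ge|\eta_v|$ by (i), and the factor is at most 1. Hence $0\le r\le e^{0.02}$ everywhere, and $r\ge e^{-0.02}$ on the core. Together with (iii), this gives the first claim.

On the core, (3) yields

$$\Bigl|\frac{\partial\ln r}{\partial\eta_v}\Bigr|=\bigl|\varphi'(\eta_v)-(1+h)\varphi'(\eta_v')\bigr|\le17qh+4qh=21qh\,.$$

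Under $\pi_\beta^\circ$, the density of $\eta$ is proportional to the product of three functions: $\exp(-\sum_v\varphi(\eta_v))$, the indicator of a cube, and the volume of the corresponding slice of $K$. The last is log-concave by the Brunn–Minkowski inequality. So Theorem 1 applies with $\alpha=2q$, and

$$\frac{\operatorname{Var}r}{(\mathbb Er)^2}\le e^{0.08}\,\frac{(21qh)^2|R|}{2q}\le250\,qh^2|R|\,.\qquad■$$

In phase $j$ we have $h=e^{2q/T_j}-1\le3q/T_j$, so the hypothesis of Lemma 10 holds. The relative variances of the $T_j$ ratios of the phase sum to at most

$$2250\,q^3|R_j|/T_j\le\varepsilon^2/(4J)\,.$$

The ratios are independent given the setup. By Lemma 10, the mean of their product over a phase is $G(e^q)/G(e^{-q})$, up to a negligible relative error. By Lemma 9 and (1), the conditional mean of $\ell(A)W$ is thus within a negligible $\nu$ of 1. Its conditional second moment is at most

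$$(1+\nu)^2e^{\varepsilon^2/4}\le1+\varepsilon^2\,.$$

Both bounds are trivial for a setup that is not good. Averaging over the setup proves the claims about $W$.

### 5.3 Proof of Theorem 7: Running Time

Step 1 makes $qn$ moves of cost $O(C)$ each, which is within the claimed bound. For step 3 we may again assume that $z$ is exactly uniform, as this changes the expected time by a negligible amount.

For $x\in K$ and $v\in N$, consider the path that starts at $v$ and follows lowest children in $A$, and the path that starts at $v$ and follows highest parents in $A$. Cut each path just before its first node in $S$. Let $L_S(x,v)$ be the sum of the access costs along the two remaining pieces, and let

$$B(S)=\sum_{v\in N}\mathbb E\,L_S(x,v)\,,\qquad\text{where }x\text{ is uniform on }K\,.$$

Consider a track move in $Q_\beta$ that starts at a node $v\in N$ or at one of its dummies. The free nodes of $N$ on its path lie on the two pieces above, because a path that leaves $N$ never returns to it. The path also contains at most $2q$ dummies. Hence the move takes $O(q+L_S(x,v))$ time.

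Now condition on the pinning sequence. By Lemmas 5 and 6, every state of the run, restricted to $N$, is uniform on $K$. Each free node is selected $q$ times in expectation, independently of the current state, and each $v\in N$ accounts for at most $2q+1$ free nodes. The expected time of one run is therefore

$$O\bigl(q^2(qn+B(S))\bigr)\,.\tag{4}$$

This bound also covers the work outside the moves. Creating the dummies and sorting take $O(q^2n)$ time. Writing the free values into the data structure, and restoring them afterwards, takes time proportional to $\sum_{v\notin S}c_v\le B(S)$. The arcs of $A$ are never copied.

It remains to average over the clocks. Let $0<j<J$ and $s=2^j/C$. For any fixed sequence of distinct nodes $v_1,v_2,\ldots$, the expected total cost of the nodes that precede the first member of $S_j$ is

$$\sum_i c_{v_i}\exp\bigl(-s(c_{v_1}+\cdots+c_{v_i})\bigr)\le\int_0^\infty e^{-st}\,\mathrm dt=\frac1s\,.$$

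The uncut paths in the definition of $B$ depend only on $x$, so

$$\mathbb E\,B(S_j)\le2nC/2^j\,.$$

This also holds for $j=0$, because any path has cost at most $C$.

On the other hand, $\mathbb E\bigl(|R_j|\bigm|S_j\bigr)\le2^{j+1}$. For $j<J-1$ this holds because the clocks are memoryless, so a remaining node $v$ enters $R_j$ with probability at most $c_v2^{j+1}/C$. For $j=J-1$ it holds because $n\le2^J$. Combining the two bounds gives, in every phase,

$$\mathbb E\bigl(|R_j|\,B(S_j)\bigr)\le4nC\,.\tag{5}$$

Phase $j$ makes $O(\varepsilon^{-2}q^3J|R_j|)$ runs, and $\sum_j|R_j|=n$. By (4) and (5), the expected total time is

$$O\bigl(\varepsilon^{-2}q^5J\,(qn^2+JnC)\bigr)=O\bigl(\varepsilon^{-2}q^7nC\bigr)\,.$$

This completes the proof of Theorem 7. ■

### 5.4 Special Cases: Orders of Fixed Dimension and Interval Orders

The access costs can be small even when the number of arcs is quadratic.

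**Corollary 11** *Suppose that a partial order on $n$ elements is given either as the intersection of a fixed number of linear orders, or as an interval order together with its intervals. Then its number of linear extensions can be approximated to within relative error $\varepsilon$, with probability at least $3/4$, in $\tilde O(\varepsilon^{-2}n^2)$ expected time.*

**Proof** Let $A$ be the strict order relation, which we do not store. Given $d$ linear orders, represent each element by its vector of $d$ ranks. The children of an element are then the points in an orthant, and so are its parents. A range tree on this fixed point set (Bentley, 1980), storing the smallest and largest value in each subtree, supports the three operations in $O(\log^dn)$ time.

In an interval order, the children of an element form a suffix in the order of left endpoints, and its parents form a prefix in the order of right endpoints. Two balanced trees give access costs $O(\log n)$.

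In both cases the data structure and one linear extension are obtained in $\tilde O(n)$ time, and $C=\tilde O(n)$. Apply Corollary 8. ■

## 6. Bias Correction in Structure Discovery

We return to the annealed importance sampler of Niinimäki et al. (2016, Sections 4.4 and 4.5). It produces independent and identically distributed pairs $(w^t,A^t)$, for $t=1,\ldots,T$, each consisting of a nonnegative weight and a DAG. For a real-valued feature $f$, put

$$Z^t=w^tf(A^t)/\ell(A^t)\,.$$

The mean of $Z^t$ is $\rho'$ times the expectation of $f$ under the modular posterior, where $\rho'$ is the marginal likelihood divided by a known constant.

Let $\hat Z^t$ be obtained by replacing $1/\ell(A^t)$ with the output of an independent call of Weight with the parameters $1$ and $\delta/T$.

**Corollary 12 (bias correction)** *Suppose that the sampled DAGs have maximum indegree $k\ge1$. Then each weight is computed in $O\bigl(kn^2\log^7(2nT/\delta)\bigr)$ expected time. The sequence $(\hat Z^t)$ is within total variation distance $\delta$ of an independent and identically distributed sequence $(\tilde Z^t)$ that satisfies*

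$$\bigl|\mathbb E\tilde Z^t-\mathbb EZ^t\bigr|\le\frac\delta T\,\mathbb E|Z^t|\qquad\text{and}\qquad\mathbb E(\tilde Z^t)^2\le2\,\mathbb E(Z^t)^2\,.$$

**Proof** We have $C\le(2k+1)n$. Apply Theorem 7 conditionally on each pair $(w^t,A^t)$, and let $\tilde Z^t=w^tf(A^t)W^t$, where $W^t$ is the variable supplied by the theorem. The $T$ distances sum to at most $\delta$. ■

The estimated weights thus at most double the second moment. Up to the factor $k$ and logarithmic factors, they cost as much as the $O(n^2)$ time that the method already spends on drawing a DAG.

The lower bounds on the marginal likelihood are also retained. Take $f=1$, divide the samples into $s$ bins of equal size, and let $M$ be the smallest bin average of the $\hat Z^t$. The variables $\tilde Z^t$ are then nonnegative. Applying Markov's inequality to each bin shows that, for any $0<\alpha<1$,

$$\rho'\ge\alpha^{1/s}M/(1+\delta/T)$$

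with probability at least $1-\alpha-\delta$.

## 7. Conclusions and Future Work

We have shown that the linear extensions of a sparse DAG can be counted approximately in nearly quadratic expected time. The result rests on three observations:

1. *Pins make samples cheaper.* The number of samples grows from phase to phase, and their cost falls in the same proportion, as expressed by (5).

2. *Annealing toward a random point keeps the states typical.* Every intermediate distribution is a posterior distribution of that point. Hence the cost of a move can be computed under the uniform distribution, without knowing how the pins affect the sampler.

3. *Coarse weights suffice.* The bias can be made small at a polylogarithmic cost, so structure learning needs only a constant relative variance per DAG.

The results also have limitations. First, we have not obtained a nearly quadratic bound for all DAGs. With unit access costs the algorithm would make only $\tilde O(\varepsilon^{-2}n^2)$ operations on any input, so the remaining obstacle is finding lowest children and highest parents in a dense graph.

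Second, our guarantees are asymptotic and assume exact arithmetic. We have not optimized the constants or the logarithmic factors, and we report no experiments.

Third, Corollary 12 concerns the cost of computing the weights. If the modular and the order-modular posterior differ greatly, the exact weights already have a large variance, and estimating them quickly does not reduce it.

## Appendix A. Proofs

**Proof of Lemma 3** Let $u=v_i$. The part of the path above $u$ depends only on the values of proper descendants of $u$, and the part below $u$ only on those of proper ancestors. The interval $(w_{i-1},w_i)$ lies between the highest parent and the lowest child of $u$. Moving $x_u$ within this interval therefore keeps the point in $Q$ and changes neither the path nor the list $w$.

Suppose that $i<p$, and let $t$ pass $w_i$. Then $v_i$ stays at $w_i$, while $v_{i+1}$ rises from $w_i$ toward its lowest child. The point remains in $Q$. All other parents of $v_{i+1}$ lie below $w_i$, so $v_i$ is its highest parent. The rest of the path depends only on proper ancestors of $v_i$ and proper descendants of $v_{i+1}$, which have not moved. Thus the new pair has the same path and the same list $w$. By induction, and by symmetry for decreasing $t$, all pairs on a track generate that same track. This proves the first claim.

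For the second claim, encode $(x,u)$ by a triple $(t,\omega,\sigma)$. Here $t=x_u$, the vector $\omega$ is the increasing list of the other $|U|-1$ free values, and $\sigma$ specifies which node holds $t$ and which holds each entry of $\omega$. For a fixed $\sigma$ the encoding only permutes coordinates. So the uniform distribution is proportional to $\mathrm dt\,\mathrm d\omega$ times the counting measure on $\sigma$, restricted to feasible triples. The list $\omega$ is constant along a track, and finitely many tracks share a given $\omega$. A track contains exactly one triple for each $t\in(a,b)$, with finitely many exceptions. Hence $t$ is conditionally uniform. ■

**Proof of Lemma 4** Let $f=d\mu/d\pi$, and let $\psi$ be as in Theorem 2. Let $H(x,u)\ge0$ be the diagonal entry of $\nabla^2\psi(x)$ that corresponds to $u$. We extend $\mu$ and $\pi$ to $Q\times U$ by choosing $u$ uniformly. For a function on $Q\times U$, a bar denotes its average over the track. By Lemma 3, this is its conditional expectation under $\pi$ given the track.

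We first show that $\bar H\le1$ on almost every track. Let $\tau(t)$ be the right partial derivative of $\psi$ at $x(t)$ in the coordinate $u(t)$. This number is the $u(t)$th coordinate of a subgradient, which lies in $Q$. Since $u(t)$ lies on a directed path between fixed nodes of values $a$ and $b$, we have $a\le\tau(t)\le b$.

By convexity, $\tau$ is nondecreasing on each interval $(w_{l-1},w_l)$. At $t=w_l$, for $0<l<p$, the moving coordinate changes from $v_l$ to $v_{l+1}$ at some point $x^*$. Take a subgradient $\zeta\in Q$ of $\psi$ at $x^*$. Since $v_lv_{l+1}$ is an arc,

$$\tau(w_l-)\le\zeta_{v_l}\le\zeta_{v_{l+1}}\le\tau(w_l+)\,.$$

So $\tau$ is nondecreasing along the whole track. On almost every track, $\tau'(t)=H(x(t),u(t))$ for almost every $t$. Hence

$$\int_a^bH(x(t),u(t))\,\mathrm dt\le b-a\,,$$

that is, $\bar H\le1$.

Jensen's inequality now gives

$$\mathbb E_\mu\ln\frac{H\bar f}{f}\le\ln\mathbb E_\pi(H\bar f)=\ln\mathbb E_\pi(\bar H\bar f)\le0\,.$$

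Both $\ln f$ and $\ln\bar f$ are $\mu$-integrable, because $D(\mu\,\|\,\pi)$ is finite. By Hadamard's inequality, $f(x)=\det\nabla^2\psi(x)\le\prod_uH(x,u)$ for $\mu$-almost every $x$, and so

$$\mathbb E_\mu\ln H\ge D(\mu\,\|\,\pi)/|U|\,.$$

After the move, the pair $(x(t),u(t))$ has density $\bar f$ with respect to $\pi$. Marginalizing out the node, we conclude that

$$D(\mu'\,\|\,\pi)\le\mathbb E_\pi(\bar f\ln\bar f)=\mathbb E_\mu\ln\bar f\le\mathbb E_\mu\ln f-\mathbb E_\mu\ln H\le\bigl(1-1/|U|\bigr)\,D(\mu\,\|\,\pi)\,.\qquad■$$
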